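# Sparse Dictionary Learning on Cyclic Supports Can Collapse One Step Below the Spark Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garfinkle and Hillar showed that an $m$-column dictionary is robustly identifiable from $k$-sparse data on only $m$ supports, the cyclic intervals, if every $2k$ of its columns are independent. We show that $2k$ cannot be lowered, even by one. For all $k\ge2$ and $m\ge2k$, we construct a dictionary with every $2k-1$ columns independent whose data on these supports are all exactly $k$-sparse in a dictionary with at most $30k^3\sqrt m$ columns. For fixed $k$, the order $\sqrt m$ is optimal. Under the same weakened hypothesis, every support family that uses each column at most $m^{1/(k+1)}/4$ times fails to identify some dictionary. Conversely, for fixed $k$ and large $m$, a family using each column $O(m^{1/k}\log m)$ times robustly identifies them all.

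**Index Terms**

dictionary learning, identifiability, spark, Kruskal rank, subspace arrangements, lower bounds

## I. INTRODUCTION

A learned dictionary can be interpreted with confidence only if the data leave no room for a different one. In the standard model one observes

$$\mathbf y_i=A\mathbf a_i+\eta_i,\qquad i=1,\dots,N,$$

where $A\in\mathbb R^{n\times m}$ is unknown, each code $\mathbf a_i$ has at most $k$ nonzero entries, and $\eta_i$ is small. The aim is to recover the columns of $A$ up to order and scale. We assume $k\ge2$ and $m\ge2k$ throughout.

The *Kruskal rank* of $A$ is the largest $K$ such that every $K$ columns are linearly independent. The *spark condition* says that it is at least $2k$. Under this condition, Garfinkle and Hillar [1] recover $A$, with error linear in the noise, from codes supported on the cyclic intervals

$$\mathcal T=\big\{\{i,\dots,i+k-1\}\bmod m:\ 0\le i<m\big\}.$$

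The spark condition is needed to recover *every* code, but that does not show it is needed to recover the dictionary. Already at Kruskal rank $k+1$, distinct supports span distinct subspaces, so almost every code is determined by $A$ and its signal. One might therefore hope to weaken the hypothesis considerably. Two definitions let us measure how much.

A *support family* $\mathcal H$ is a collection of $k$-sets of column indices. Its *degree* is the largest number of its sets containing one index.

**Definition 1.** *A matrix $B$ **covers** $A$ on $\mathcal H$ if, for each $S\in\mathcal H$, some $k$ columns of $B$ have the same span as the columns of $A$ indexed by $S$. Let $\mu(m,k,K)$ be the least number of columns in a cover on $\mathcal T$, taken over all $m$-column matrices $A$ of Kruskal rank at least $K$.*

Every signal generated on $\mathcal H$ is exactly $k$-sparse in a cover. No number of samples and no choice of coefficients can rule a cover out.

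**Definition 2.** *A family $\mathcal H$ **identifies at rank $K$** if there are finitely many codes $\mathbf a_i$, supported in members of $\mathcal H$, with the following property. For every $n$ and every $A\in\mathbb R^{n\times m}$ of Kruskal rank at least $K$, there are $C,\varepsilon_0>0$ such that, for all $0\le\varepsilon\le\varepsilon_0$, all $B\in\mathbb R^{n\times m}$ and all $k$-sparse $\mathbf b_i$,*

$$\max_i\|A\mathbf a_i-B\mathbf b_i\|_2\le\varepsilon\quad\Longrightarrow\quad\max_j\|A_j-(BPD)_j\|_2\le C\varepsilon$$

*for some permutation matrix $P$ and invertible diagonal $D$. Let $\Delta^*(m,k,K)$ be the least degree of such a family.*

**Problem 1.** *How do $\mu$ and $\Delta^*$ behave when $K<2k$?*

The uniqueness theorems of Aharon, Elad and Bruckstein [2] and of Hillar and Sommer [3] use the spark condition and all $\binom mk$ supports. Georgiev, Theis and Cichocki [4] work at Kruskal rank $k+1$, again with all supports; see [5] for a correction to their sample count. Peng, Kleinberg and Garg [6] recently showed that a smaller dictionary must double the sparsity, assuming all supports occur and both dictionaries satisfy a quantitative spark condition. Finding a smallest cover of a subspace arrangement was posed as a problem by Sitharam, Tarifi and Wang [7].

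The closest result is the published version [8] of [1]. It treats regular support families in which each index is the intersection of the supports containing it. It weakens the spark condition to independence on the union of any two supports in the family. At Kruskal rank $2k-1$, each such union falls short of independence by at most one dimension. To our knowledge, the effect of this loss has not been determined.

It helps to see first why the spark condition prevents compression. Under it, a nonzero vector has at most one $k$-sparse representation, so it lies in the spans of at most $k$ cyclic intervals. Each of the $m$ spans must contain $k$ columns of a cover. Hence $\mu(m,k,2k)=m$. Our main result describes the next case.

**Theorem 1.** *For all $k\ge2$ and $m\ge2k$,*

$$\sqrt{(k-1)m/2}\ \le\ \mu(m,k,2k-1)\ \le\ 30k^3\sqrt m .$$

*The dictionary in the upper bound can be taken in $\mathbb R^{(2k-1)\times m}$.*

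Thus, for fixed $k$, a learner can reconstruct every signal on $\mathcal T$ perfectly while holding a vanishing fraction of the true number of columns.

Further losses of rank allow further compression (Theorem 2). Changing the supports does not restore identifiability unless the degree grows as a power of $m$ (Theorem 3), and we nearly determine that power at rank $2k-1$ (Theorem 4). Table I collects the bounds.

| Kruskal rank at least | Smallest cover on $\mathcal T$, $\mu$ | Least identifying degree, $\Delta^*$ |
|---|---|---|
| $2k$ (known [1], [8]) | $m$ | at most $k$ |
| $2k-1$ | $\Theta(\sqrt m)$ | $\Omega(m^{1/(k+1)})$ and $O(m^{1/k}\log m)$ |
| $2k-j$, with $2\le j\le k-2$ | $\Omega(m^{1/(j+1)})$ and $O(m^{2/(j+2)}\log^2m)$ | $\Omega(m^{1/(k+1)})$ and $O(m^{1/(k-j+1)}\log m)$ |

TABLE I. WORST-CASE BOUNDS FOR FIXED $k$ AS $m\to\infty$.

Section II derives Theorem 1 from a lemma that turns sequences of words into dictionaries. Section III treats smaller Kruskal ranks, and Section IV treats other support families. Section V discusses the remaining gaps. The appendices prove the two main lemmas.

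## II. THE COLLAPSE THEOREM

We write $[k]=\{1,\dots,k\}$, and $\operatorname{Span}A_S$ for the span of the columns indexed by $S$.

The case $k=2$, $n=3$ shows what must be built. In the projective plane, $A$ is a polygon with no three vertices collinear. A cover is a point set with two points on the line of each side. Since $O(\sqrt m)$ points can determine $m$ lines, and any two lines meet, a small cover is plausible.

For larger $k$, consecutive subspaces must meet in dimension $k-1$. In $\mathbb R^{2k-1}$ this is a condition of codimension $(k-1)(k-2)$. It must hold $m$ times over, although the cover has only $O(\sqrt m)$ free parameters for fixed $k$. We meet these conditions by taking graphs of matrices that change one row at a time. The changes follow a combinatorial plan.

**Definition 3.** *A **schedule** is a sequence of words $w(0),\dots,w(M)$, each with $k$ letters, such that $w_l(\tau)\ne w_l(\tau+1)$ for all $l\in[k]$ and $\tau<M$. Its **cost** is the number of distinct triples $(l,w_l(\tau),w_l(\tau+1))$.*

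*For a set $U$ of times, a pair $(\tau,l)\in U\times[k]$ is **isolated** if $w_l(\tau)\ne w_l(\tau')$ for every other $\tau'\in U$. Let $\iota(U)$ count the isolated pairs. The schedule is **$K$-separated** if*

$$|U|+\iota(U)>K\qquad\text{whenever }2\le|U|\le K.\tag{1}$$

**Lemma 1 (Main Lemma).** *Let $k<K<2k$ and $d=K(K+k)$. Suppose a $K$-separated schedule has cost $q$ and $Md\ge m+k$. Then some $A\in\mathbb R^{K\times m}$ of Kruskal rank $K$ has a cover on $\mathcal T$ with at most $dq+2k-2$ columns.*

The proof is in Appendix A.

*Proof of Theorem 1.* We prove the lower bound for every rank $2k-j$ with $1\le j<k$. Choose $\lfloor m/k\rfloor$ disjoint intervals. Any two together span at least $2k-j$ dimensions, so their spans meet in dimension at most $j$. Their bases in a cover therefore share at most $j$ columns. Counting $(j+1)$-subsets of these bases gives

$$\lfloor m/k\rfloor\binom k{j+1}\le\binom{\mu(m,k,2k-j)}{j+1}.\tag{2}$$

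Taking $j=1$ and using $k\lfloor m/k\rfloor\ge m/2$ proves the lower bound.

For the upper bound, let $K=2k-1$, so that $d\le6k^2$. If $m<d$, take a generic $A$ and $B=A$. Otherwise put

$$p=\lceil\sqrt{m/d}\,\rceil+1\le3\sqrt{m/d}.$$

Walk through the grid $\{0,\dots,p-1\}^2$ row by row, reversing direction in each new row. At the point $(x,y)$ write the word

$$(x+y,\ x+2y,\ \dots,\ x+ky).$$

Each step changes the $l$th letter by $1$, $-1$ or $l$, so this is a schedule. It has $M=p^2-1\ge m/d+2$, and hence $Md\ge m+k$. The $l$th letter takes at most $(l+1)p$ values, so

$$q\le3p\sum_{l=1}^k(l+1)\le4k^2p.$$

We check (1) by a convex hull argument familiar from discrete tomography, going back to [9]. Let $U$ consist of $u\ge2$ grid points, and consider the $2k$ linear forms $\pm(x+ly)$. If $U$ is not collinear, a form with several maximizers on $U$ is maximized along an edge of the convex hull. There are at most $u$ edges, and each accounts for at most one form. If $U$ is collinear, at most $2\le u$ forms have several maximizers.

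So at least $2k-u$ forms have a unique maximizer, and each gives an isolated pair. These pairs are distinct, since no point is both the unique maximizer and the unique minimizer of a form. Thus $u+\iota(U)\ge2k$.

Lemma 1 now gives a cover with at most $12\sqrt6\,k^3\sqrt m+2k-2\le30k^3\sqrt m$ columns. $\square$

## III. DIFFERENT KRUSKAL RANKS

At smaller ranks, two words may share more letters, and the schedule can be cheaper.

**Theorem 2.** *There is an absolute constant $C$ such that, for $2\le j\le k-2$ and $m\ge2k$,*

$$\lfloor m/k\rfloor^{1/(j+1)}\le\mu(m,k,2k-j)\le Ck^6m^{2/(j+2)}\log^2m.$$

In particular, if also $j\ge\log m$, some dictionary of Kruskal rank $2k-j$ has a cover on $\mathcal T$ with $O(k^6\log^2m)$ columns.

*Proof.* The lower bound follows from (2). For the upper bound, put $K=2k-j$ and $h=\lfloor(j+3)/2\rfloor$. Then $4\le2h\le k+1$ and $1/h\le2/(j+2)$. Let $b\ge2$ be the least integer such that

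$$\theta:=(3k^22^{-b})^h\le\frac1{64bkm}.$$

Then $b=O(\log m)$ and $2^b\le6k^2(64bkm)^{1/h}$.

Take independent uniform bits $\xi_l(t)$. For $0\le\tau\le M=m$, define the letters

$$w_l(\tau)=\big(\tau\bmod b;\ \xi_l(\tau),\dots,\xi_l(\tau+b-1)\big).$$

This is a schedule of cost at most $kb2^{b+1}$. At times congruent modulo $b$, the letters use disjoint sets of bits.

Let $U$ be a set of $u$ mutually congruent times, with $2\le u\le K$. Call $(\tau,l)\in U\times[k]$ a *repeat* if $w_l(\tau)=w_l(\tau')$ for an earlier $\tau'\in U$. Let $E_U$ be the event that there are at least $h(u-1)$ repeats. Exposing the letters in time order gives

$$\Pr(E_U)\le\binom{k(u-1)}{h(u-1)}(K2^{-b})^{h(u-1)}\le\theta^{u-1}.$$

We use the Lovász local lemma [10, Lemma 5.1.1]. It states that finitely many events can all be avoided if they have weights $y_E\in[0,1)$ with $\Pr(E)\le y_E\prod(1-y_{E'})$, the product being over the neighbors of $E$ in a dependency graph.

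Give $E_U$ the weight $(2\theta)^{u-1}$, and join events that use a common bit. A neighbor of $E_U$ involves a time at distance less than $b$ from $U$. So $E_U$ has at most $4bk(2m)^{u'-1}$ neighbors of size $u'$, and their total weight over all sizes is at most

$$4bk\sum_{s\ge1}(4\theta m)^s\le32bk\theta m\le\tfrac12 .$$

The product is therefore at least $1/2$, and the lemma applies. Fix bits for which no $E_U$ occurs.

There are at most twice as many non-isolated pairs as repeats. For $U$ as above, it follows that

$$u+\iota(U)\ge(k+1)u-2\big(h(u-1)-1\big)\ge2k-2h+4>K,$$

where we used $u\ge2$ and $k+1\ge2h$. For a general $U$, the quantity $|U|+\iota(U)$ is additive over congruence classes. If some class has two or more members, (1) follows from the display. Otherwise there are at least two classes, each contributing $k+1$.

The schedule is thus $K$-separated. Lemma 1 gives a cover with $O(k^3b2^b)=O(k^6m^{1/h}\log^2m)$ columns. $\square$

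## IV. DIFFERENT SUPPORT FAMILIES

Theorem 1 exploits the cyclic order, and it makes no claim about conditioning. The next example saves fewer columns. However, it applies to every family of small degree, and its conditioning does not depend on $m$.

**Theorem 3.** *Let $\Delta\ge1$ be an integer and $m\ge(4\Delta)^{k+1}$. For every family $\mathcal H$ of degree at most $\Delta$, there are $n$ and $A\in\mathbb R^{n\times m}$ such that:*

1) *$A$ has unit columns, and every submatrix of $2k-1$ columns has least singular value at least $\alpha(k,\Delta)>0$;*
2) *$A$ has a cover on $\mathcal H$ with fewer than $m$ columns.*

*Consequently, $\Delta^*(m,k,2k-1)>m^{1/(k+1)}/4$.*

*Proof.* Let $\Gamma(r)$ consist of $r$ and all indices sharing a support with $r$. Then $|\Gamma(r)|\le L:=(k-1)\Delta+1$, and $\Gamma(r)$ meets $\Gamma(r')$ for at most $L^2$ indices $r'$. Greedy selection gives a set $R$ of at least $m/L^2$ indices with pairwise disjoint neighborhoods. Since

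$$L^2\binom{L-1}{k-1}\le k^2e^{k-1}\Delta^{k+1}<(4\Delta)^{k+1}\le m,$$

we have $|R|>\binom{L-1}{k-1}$.

For each $r\in R$, color $\Gamma(r)$ injectively by $[L]$, giving $r$ color $1$. Write $\chi$ for the coloring. Put $\mathbf u_c=(1,c,\dots,c^{k-2})$ for $c\in[L]$. Any $k-1$ of these vectors are independent.

Work in the orthogonal sum of $\mathbb R^L$, one copy of $\mathbb R^{k-1}$ for each $r\in R$, and one coordinate for each uncolored index. For $v\in\Gamma(r)$, set

$$A_v=\mathbf e_{\chi(v)}+\big(\mathbf u_{\chi(v)}\text{ in copy }r\big).$$

Give each uncolored index its own coordinate vector.

A nontrivial linear relation among the columns uses no uncolored index. The component in copy $r$ shows that it uses either none or at least $k$ of the indices in $\Gamma(r)$. The component in $\mathbb R^L$ shows that it meets at least two neighborhoods. So it has at least $2k$ terms. The Gram matrices of $2k-1$ columns range over a finite set depending only on $k$ and $\Delta$. This proves 1), after normalizing the columns.

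For each $k$-set $X\subseteq[L]$ containing $1$, choose a nonzero $\mathbf z^X\in\mathbb R^L$, supported on $X$, with $\sum_cz^X_c\mathbf u_c=0$. All its entries on $X$ are nonzero. If $S\in\mathcal H$ contains $r\in R$, then $r$ is its only element of $R$, and before normalization

$$\sum_{v\in S}z^{\chi(S)}_{\chi(v)}A_v=\mathbf z^{\chi(S)}.$$

Hence $\mathbf z^{\chi(S)}$ can replace $A_r$ in a basis of $\operatorname{Span}A_S$. Delete the columns in $R$ and add the $\binom{L-1}{k-1}$ vectors $\mathbf z^X$. This proves 2).

Padded with zero columns, the cover violates Definition 2 at $\varepsilon=0$. $\square$

**Remark 1.** The example also limits noise tolerance when the spark condition does hold. For $0<\delta\le1$, append the rows of $\delta I_m$ to $A$ and renormalize. All $m$ columns become independent, and 1) survives with $\alpha/\sqrt2$. Yet fewer than $m$ columns still code each signal on $\mathcal H$ with error at most $\delta\|\mathbf a_i\|_2$. So the noise threshold and stability constant of [1] cannot both be controlled by the codes and the least singular values of $(2k-1)$-column submatrices alone.

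The exponent in Theorem 3 cannot be raised beyond $1/k$, as the case $K=2k-1$ of the next theorem shows.

**Theorem 4.** *Fix $k\ge2$ and $k+1\le K\le2k-1$. For all sufficiently large $m$,*

$$\Delta^*(m,k,K)\le C_k\,m^{1/(K-k+1)}\log m,$$

*where $C_k$ depends only on $k$.*

To handle noise, we prove uniqueness for something weaker than a cover. Let $\Lambda$ be a list of nonzero vectors, with repetitions allowed. A column of $A$ is *missing* if no member of $\Lambda$ is parallel to it. A $k$-set $S$ is *short* if $\operatorname{Span}A_S$ contains fewer than $k$ members of $\Lambda$, counted with multiplicity.

**Lemma 2.** *With $k,K,m$ as in Theorem 4, there is a family $\mathcal H$ of degree at most $C_km^{1/(K-k+1)}\log m$ with the following property. For every $m$-column matrix $A$ of Kruskal rank at least $K$, and every list of $m$ nonzero vectors from which a column of $A$ is missing, some member of $\mathcal H$ is short.*

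The proof is in Appendix B.

*Proof of Theorem 4.* Take $\mathcal H$ from Lemma 2. On each support place $k\binom mk$ codes, any $k$ of them independent. Fix $A$, and suppose $\|A\mathbf a_i-B\mathbf b_i\|_2\le\varepsilon$ for all $i$. The constants below depend on $A$ and the codes, but not on $B$.

We begin with the pigeonhole argument of [1], [3]. For each $S\in\mathcal H$, some $k$ of its samples have their $\mathbf b_i$ supported in a common $k$-set $\pi(S)$. Their signals $A\mathbf a_i$ form a basis of $\operatorname{Span}A_S$, and there are finitely many possible bases. So every unit vector of $\operatorname{Span}A_S$ is within $C_1\varepsilon$ of $\operatorname{Span}B_{\pi(S)}$. When $C_1\varepsilon<1$, both spaces have dimension $k$, and the same bound holds with their roles exchanged [1, (16)–(17)].

Normalize the nonzero columns of $B$. Let $W_j$ be the intersection of the spaces $\operatorname{Span}A_S$ with $j\in\pi(S)$, or $\mathbb R^n$ if there are none. The largest distance to those spaces is a norm on $\mathbb R^n/W_j$. As $\mathcal H$ has finitely many subfamilies, equivalence of norms gives

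$$\operatorname{dist}(B_j,W_j)\le C_2\varepsilon .$$

When $C_2\varepsilon<1$, every $W_j$ is therefore nonzero.

Choose any nonzero vector from each $W_j$. No member of $\mathcal H$ is short for the resulting list, so by Lemma 2 no column is missing. The $m$ columns of $A$ are pairwise nonparallel, so the list consists exactly of their multiples. This holds for every choice of the vectors. Hence the $W_j$ are precisely the $m$ lines spanned by the columns of $A$. The displayed bound now gives the required $P$ and $D$. $\square$

## V. DISCUSSION

The economy of supports achieved in [1] depends on the full spark condition. One step below it, the smallest cover on cyclic intervals falls from $m$ to order $\sqrt m$, and the degree needed for identification rises from a constant to a power of $m$. This also restricts the extension to matroids suggested in [1]: allowing circuits of size $2k$ breaks the conclusion even for matroids representable over $\mathbb R$.

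Theorem 1 is sharp in $m$, but the other bounds leave gaps. Theorem 2 determines its exponent within a factor of two. At rank $2k-1$, Theorems 3 and 4 place the degree exponent between $1/(k+1)$ and $1/k$. For regular families, Theorem 3 also forces $\Omega(m^{1+1/(k+1)})$ supports, but it gives no such bound for very irregular ones.

Theorem 4 recovers the dictionary only, since some codes are necessarily ambiguous when the spark condition fails. Finally, we do not know whether covers of order $\sqrt m$ are possible with conditioning independent of $m$.

## APPENDIX A
## COMBINATORIAL MATRIX THEORY

Here we prove Lemma 1. In [1], a column is recovered by intersecting $k$ consecutive subspaces. We use that idea in reverse, choosing the subspaces first and obtaining the columns from their intersections.

*Proof of Lemma 1.* Choose real numbers $\varphi(\rho,l,a)$, algebraically independent over $\mathbb Q$, for all $0\le\rho<d$, all $l\in[k]$ and all letters $a$. For $t=\tau d+\rho$ with $0\le\tau\le M$, put

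$$\mathbf r_t=\big(\varphi(\rho,l,w_l(\tau))\big)_{l\in[k]}.$$

For $t<Md$, put $\mathbf c_t=\mathbf r_{t+d}-\mathbf r_t$.

For $0\le i\le Md$, let $G_i$ be the $d\times k$ matrix whose row $t\bmod d$ is $\mathbf r_t$, for $i\le t<i+d$. Let $V_i=\{(\mathbf x,G_i\mathbf x):\mathbf x\in\mathbb R^k\}$ be its graph. Then

$$G_{i+1}=G_i+\mathbf e_{i\bmod d}\,\mathbf c_i^{\mathsf T}.\tag{3}$$

For $0\le i<m$, let $J_i=\{i,\dots,i+k-2\}$. Let $\mathbf x_i\in\mathbb R^k$ be the vector of signed maximal minors of the matrix with rows $\mathbf c_t$, $t\in J_i$. It is orthogonal to those rows. Define

$$A_i=(\mathbf x_i,G_i\mathbf x_i)\in\mathbb R^{k+d}.$$

By (3), $A_i\in V_i\cap\dots\cap V_{i+k-1}$.

**Step 1: nonvanishing minors.** *Suppose $|I|=s\le k$, and the sets $J_i$, $i\in I$, all lie in one interval of $d$ integers. Then every $s\times s$ minor of $(\mathbf x_i)_{i\in I}$ is nonzero.*

Within such an interval, the entries of the $\mathbf c_t$ are algebraically independent. Indeed, each is a difference of two distinct values of $\varphi$, and different entries use different pairs $(\rho,l)$. So it suffices to find one substitution for these entries that makes the minor nonzero.

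Substitute $c_{t,l}=l^{-t}$. Vandermonde's formula gives $x_{i,l}=\gamma_l\,(l/k!)^i$, with $\gamma_l\ne0$ independent of $i$. The minor becomes a nonzero multiple of $\det(l^i)$, where $i\in I$ and $l$ takes $s$ distinct positive values. This determinant is nonzero, because a nonzero polynomial with at most $s$ terms has fewer than $s$ positive roots, by Descartes' rule of signs.

**Step 2: the cover.** For $0\le i\le m-k$, the columns $A_i,\dots,A_{i+k-1}$ lie in $V_{i+k-1}$. They are independent by Step 1, since $d\ge2k-2$. Therefore

$$\operatorname{Span}\{A_i,\dots,A_{i+k-1}\}=V_{i+k-1}.\tag{4}$$

The space $V_i$ has the basis $(\mathbf e_l,G_i\mathbf e_l)$, $l\in[k]$. If $i=\tau d+\rho<m$, the $l$th basis vector depends only on $\rho$ and the triple $(l,w_l(\tau),w_l(\tau+1))$. So at most $dq$ distinct vectors occur. The intervals that wrap around use only the first $k-1$ and last $k-1$ columns of $A$. Adding these columns gives a cover of the required size.

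**Step 3: nearby columns.** *Any run of at most $d$ consecutive columns, without wrapping around, is independent.*

Runs of at most $k$ columns are handled by Step 1. Suppose $k\le i'-i<d$. By (3) and (4), the span of $A_i,\dots,A_{i'}$ contains $V_{i+k-1}$ and the vectors $(0,\mathbf e_{t\bmod d})$ for $i+k-1\le t<i'$. These residues are distinct, so the dimension is at least $k+(i'-i-k+1)=i'-i+1$.

**Step 4: arbitrary columns.** Suppose, for a contradiction, that

$$\sum_{i\in I}\lambda_iA_i=0,\qquad 1\le|I|\le K,\qquad\text{all }\lambda_i\ne0.\tag{5}$$

The sets $J_i$, $i\in I$, occupy at most $K$ arcs of length $k-1$ modulo $d$. Their complement in $\{0,\dots,d-1\}$ has at least $K(K+1)$ elements and consists of at most $K+1$ intervals. It therefore contains an interval $F=\{f,\dots,f+K-1\}$.

For $i\in I$, the set $J_i$ avoids the residue $f$. So there is a unique $\tau_i$ such that $J_i$ lies strictly between $(\tau_i-1)d+f$ and $\tau_id+f$. Since $i\bmod d\notin F$, all the integers $\tau_id+\rho$ with $\rho\in F$ lie in $[i,i+d)$. In particular $0\le\tau_i\le M$, and

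$$(G_i)_{\rho,l}=\varphi(\rho,l,w_l(\tau_i))\qquad(\rho\in F).$$

Define a matrix $Y$ with rows indexed by pairs $(l,a)$ and columns indexed by $I$. Its entry is $x_{i,l}$ if $w_l(\tau_i)=a$, and $0$ otherwise. Let $\Phi$ be the matrix with entries $\varphi(\rho,l,a)$, with rows $\rho\in F$ and columns $(l,a)$. The coordinates of (5) indexed by $F$ say that $\Phi Y\lambda=0$.

The entries of $Y$ involve only values of $\varphi$ with $\rho\notin F$. So the entries of $\Phi$ are algebraically independent over the field generated by those of $Y$. As $\Phi$ has $K\ge\operatorname{rank}Y$ rows, we get $\operatorname{rank}\Phi Y=\operatorname{rank}Y$. Hence $Y\lambda=0$.

Let $U=\{\tau_i:i\in I\}$ and $I_\tau=\{i\in I:\tau_i=\tau\}$. If $(\tau,l)$ is isolated in $U$, row $(l,w_l(\tau))$ of $Y\lambda=0$ reads

$$\sum_{i\in I_\tau}\lambda_ix_{i,l}=0.$$

If this held for $|I_\tau|$ different values of $l$, then $|I_\tau|\le k$ and a minor in Step 1 would vanish. So each $\tau\in U$ belongs to at most $|I_\tau|-1$ isolated pairs. Summing over $\tau$ gives

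$$|U|+\iota(U)\le|I|\le K.$$

By (1), $|U|=1$. But then $I$ lies in a run of fewer than $d$ columns, contradicting Step 3.

Thus every $K$ columns are independent. A generic linear map to $\mathbb R^K$ preserves this property and carries the cover to a cover. $\square$

## APPENDIX B
## DIFFERENT SUPPORT FAMILIES

Here we prove Lemma 2. We count linear dependence patterns and take a union bound against a random family. This is a standard use of [11]; compare [12].

The *pattern* of a list of vectors is the collection of index sets of size at most $k+1$ on which it is linearly dependent.

**Lemma 3.** *Lists of $N\ge2$ real vectors, in any dimension, have at most $\exp(O_k(N\log N))$ patterns.*

*Proof.* A generic linear map to $\mathbb R^{k+1}$ preserves the pattern. The pattern is then determined by which of at most $(k+1)N^{k+1}$ Gram determinants vanish. These have degree at most $2k+2$ in $(k+1)N$ variables. By [11], a list of $a$ polynomials of degree at most $g$ in $v$ variables has at most $\binom{ag+v}{v}$ zero patterns. The bound follows. $\square$

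**Lemma 4.** *There are $\eta,\delta\in(0,1)$, depending only on $k$, with the following property. Let $U$ index $L\ge8k^2$ columns, every $k+1$ of them independent. Let $\Lambda$ be a list of at most $(1+\eta)L$ nonzero vectors from which $t\ge1$ of these columns are missing. Then, for at least $\delta t$ indices $r\in U$, a fraction at least $\delta$ of the $k$-subsets of $U$ containing $r$ are short.*

*Proof.* Put $\theta=(8k)^{-k}$, $\eta=\theta/(4k^2)$ and $\delta=\theta/(12k^2)$.

Let $\mathbf p\ne0$ not be parallel to $A_r$, and let $S$ be a uniformly random $k$-subset of $U$ containing $r$. Reveal its other elements one at a time. If $\mathbf p\notin\operatorname{Span}A_J$ and $|J|\le k-1$, at most one further index can bring $\mathbf p$ into the span. Two such indices would put $|J|+2\le k+1$ columns in the span of $A_J$ and $\mathbf p$. Therefore

$$\Pr(\mathbf p\in\operatorname{Span}A_S)\le\frac{k-1}{L-k+1}\le\frac{k-1/2}{L}.\tag{6}$$

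Suppose first that $t\le L/(4k)$. Set aside one member of $\Lambda$ parallel to each column that is not missing. At most $t+\eta L\le L/(2k)$ members remain. If column $r$ is missing, a set containing $r$ is short unless its span contains a remaining member. By (6), at least half of these sets are short. This holds for all $t$ missing columns.

Now suppose $t>L/(4k)$. Let $\psi$ be the fraction of all $k$-subsets of $U$ that are short. Let $\nu$ count the members of $\Lambda$ parallel to none of the columns. A member parallel to a column lies in the span of a uniformly random $k$-set with probability $k/L$, and the others obey (6). The expected number of members in that span is at least $k(1-\psi)$, so

$$k(1-\psi)\le k(1+\eta)-\frac{\nu}{2L}.$$

Hence $\nu/L\le2k(\psi+\eta)$.

With probability at least $((t-k)/L)^k\ge\theta$, a random $k$-set consists entirely of missing columns. Such a set is short unless its span contains one of the $\nu$ members. Thus

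$$\psi\ge\theta-k\nu/L\ge\theta/2-2k^2\psi,$$

which gives $\psi\ge2\delta$. Finally, $\psi$ is the average over $r$ of the fraction of short sets through $r$. So that fraction is at least $\delta$ for at least $\delta L\ge\delta t$ indices. $\square$

*Proof of Lemma 2.* Put $s=K-k$ and $L=\lceil m^{1/(s+1)}\rceil$. Partition the indices into *blocks* of sizes between $L$ and $2L$. Let $Q=\lceil CL\log m\rceil$, where $C=C(k)$ is chosen last.

For each index $r$, make $Q$ *global draws*, which are uniform $k$-sets containing $r$. Also make $Q$ *block draws*, which are uniform $k$-subsets of the block of $r$ containing $r$. All draws are independent, and $\mathcal H$ consists of the sets drawn. Each index lies in $2kQ$ draws in expectation. By Chernoff's bound, the degree is at most $4kQ$ with probability $1-o(1)$.

Consider any $A$ and $\Lambda$ as in the lemma. Let $R$ index the missing columns, and put $t=|R|\ge1$. We split into two cases using a constant $\gamma=\gamma(k)>0$, specified below independently of $C$. In each case we show that, with probability $1-o(1)$, every such pair $(A,\Lambda)$ has a short draw.

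**Case 1: $t\ge\gamma L^s$.** Apply Lemma 4 to all $m$ columns. The probability that no global draw is short is at most

$$\exp(-\delta^2tQ)\le\exp(-\delta^2\gamma C\,m\log m).$$

The family of short sets is determined by the pattern of the $2m$ vectors in $A$ and $\Lambda$. By Lemma 3 there are at most $\exp(O_k(m\log m))$ such families. A union bound settles this case for large $C$.

**Case 2: $t<\gamma L^s$.** Set aside one *representative* in $\Lambda$ for each column that is not missing. Call the remaining $t$ members *spares*. A spare is *local* to a block if it lies in the span of $\lfloor K/2\rfloor$ columns of that block. Since every $K$ columns are independent, a spare is local to at most one block.

*Spares that are not local lie in few spans.* Fix a block $U$, an index $r\in U$ and a spare $\mathbf p$ not local to $U$. Whenever $r\in S\subseteq U$ and $\mathbf p\in\operatorname{Span}A_S$, let $Z\subseteq S$ consist of $r$ and the support of this representation. Its size $z$ satisfies $K+1\le2z\le2k$.

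Two different sets $Z$ have a union larger than $K$, since otherwise the two representations would coincide. If both have size $z$, they therefore share fewer than $2z-K-1$ elements other than $r$. So there are at most $|U|^{2z-K-1}$ sets $Z$ of size $z$, and each lies in at most $|U|^{k-z}$ sets $S$.

Summing over $z\le k$, we find that $\mathbf p$ lies in the span of at most $k|U|^{k-1-s}$ of the $k$-subsets of $U$ containing $r$. This is a fraction at most $c_kL^{-s}$ of those subsets, for a constant $c_k$. Set $\gamma=\delta/(2c_k)$. Then all spares not local to $U$ together affect a fraction at most $\delta/2$.

*Many blocks have few local spares.* Suppose $R$ meets $u$ blocks. For each of them let $t_U=|R\cap U|$, and let $\ell_U$ count its local spares. Then $\sum\ell_U\le t=\sum t_U$. Call such a block *good* if $\ell_U\le t_U+\eta L$. If $g$ of the $u$ blocks are good, then

$$0\le\sum_U(t_U-\ell_U)\le2Lg-\eta L(u-g),$$

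so $g\ge\eta u/3$.

In a good block, the representatives and local spares form a list of length at most $(1+\eta)|U|$, with a column missing. Lemma 4 gives an index $r\in U$ such that a fraction at least $\delta$ of the $k$-subsets of $U$ through $r$ are short for this smaller list. Representatives from other blocks lie in none of their spans, because $K\ge k+1$. The other spares affect a fraction at most $\delta/2$. So a fraction at least $\delta/2$ are short for $\Lambda$ itself.

The probability that no block draw in these $u$ blocks is short is therefore at most

$$\exp(-\delta\eta uQ/6)\le\exp(-\delta\eta C\,Lu\log m/6).$$

*The union bound.* The number of members of $\Lambda$ in $\operatorname{Span}A_S$ is $|S\setminus R|$ plus the number of spares in that span. Hence the family of short sets within the $u$ blocks is determined by:

- the blocks, with at most $m^u$ choices;
- the set $R$, with at most $2^{2Lu}$ choices;
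- the pattern of their at most $2Lu$ columns together with the $t\le2Lu$ spares.

By Lemma 3, there are at most $\exp(O_k(Lu\log m))$ such families. For large $C$, the failure probability in Case 2 is at most $\sum_{u\ge1}e^{-Lu\log m}=o(1)$.

Some outcome therefore satisfies the degree bound and has a short draw for every pair $(A,\Lambda)$. $\square$
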